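# Mining Itemsets from the Crowd under Any Taxonomy with Subquadratically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Amarilli, Amsterdamer and Milo showed that the frequent itemsets over a taxonomy of $n$ items can be identified with $O(nm)$ crowd queries, where $m$ is the total number of maximal frequent and minimal infrequent itemsets. We show that, for every taxonomy, the factor $n$ can be replaced by $k^{3/4}\log^6(2mn)$, where $k$ is the size of the smaller of these two families. Thus $m^{7/4}$ queries suffice, up to logarithmic factors. The proof rests on a bound of $m^{3/2}$, again up to logarithmic factors, on the number of bits needed to describe a solution. This exponent is optimal, and some taxonomies require $\Omega(m\sqrt{\min\{m,n\}})$ queries.

## 1 Introduction

In crowd mining, the transactions to be analyzed are not stored anywhere. An analyst who wants to know whether people commonly combine tennis and sunglasses must ask them, and each question has a price. Amarilli, Amsterdamer and Milo [2] model this by an oracle that tells whether an itemset is frequent. The items are ordered by a known *taxonomy*, and the goal is to determine all frequent itemsets with few oracle calls, or *crowd queries*.

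The answer is described by the maximal frequent itemsets (MFIs) and the minimal infrequent itemsets (MIIs). Let $n$ be the number of items, $m$ the total number of MFIs and MIIs, and $k$ the size of the smaller family. The main output-sensitive result of [2], Theorem 3.12, gives an algorithm with $O(nm)$ queries. A remark there refines this to $O(m+nk)$. The accompanying lower bound is $\Omega(m)$.

Taxonomies can be very large, so one would like to remove the factor $n$. A standard binary search does this at a price. An MII has no more maximal items than there are MFIs, and each of these items can be located with $O(\log n)$ queries (compare [1]). Together with the symmetric argument, this gives $O(mk\log n)$ queries. All these bounds are at least quadratic when $n$, $m$ and $k$ are comparable. We know of no earlier subquadratic bound for general taxonomies.

**Results.** Table 1 lists our bounds. The main one is a deterministic algorithm that uses
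$$O\big(m\,k^{3/4}\log^6(2mn)\big)$$
crowd queries on every taxonomy, without knowing $m$ or $k$ (Theorem 4.2).

| | | Earlier | This paper |
|---|---|---|---|
| **Crowd queries** | Lower | $\Omega(m)$ | $\Omega(m\sqrt{\min\{m,n\}})$ (Cor. 4.1) |
| | Upper | $O(m+nk)$, $O(mk\log n)$ | $O(mk^{3/4}\lambda^6)$ (Thm. 4.2) |
| **Bits to describe a solution** | Lower | | $\Omega(m\sqrt{\min\{m,n\}})$ (Prop. 3.1) |
| | Upper | as for queries | $O(m\sqrt k\,\lambda^4)$ (Thm. 3.2) |

*Table 1: Here $\lambda=\log(2mn)$. The upper bounds hold for all taxonomies. The new lower bounds hold for suitable taxonomies when $m\le 2^{n/4}$.*

Up to logarithmic factors, Theorem 4.2 saves a factor $k^{1/4}$ over binary search. For $k=\Theta(m)$ and $n^{\varepsilon}\le m\le n^{4/3-\varepsilon}$, it improves polynomially on all the earlier bounds. The lower bound shows that no algorithm can be nearly linear in $m$ on all taxonomies.

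The proof has two parts. We first show that there are few possible solutions: when the MFIs are described one after another, any two candidates for the next MFI are almost nested. We then let the remaining solutions vote on the next few MFIs, and use the outcome to minimize many infrequent itemsets at once.

The result has three limitations. It leaves a gap between the exponents $3/2$ and $7/4$. It does not improve on [2] when $m\ge n^{4/3}$. Finally, the algorithm enumerates the possible solutions, so it is not computationally efficient.

**Paper organization.** Section 2 gives the model and a canonical way to list the MFIs and MIIs. Section 3 counts the solutions, and Section 4 bounds the crowd complexity. Section 5 covers related work and Section 6 concludes. Three routine proofs appear in Appendix A.

## 2 Preliminaries

Logarithms are in base 2. We write $[i]=\{1,\dots,i\}$, $X+i=X\cup\{i\}$ and $X-i=X\setminus\{i\}$.

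**Taxonomies and itemsets.** A *taxonomy* $\Psi$ is a partial order on $n\ge1$ items, in which ancestors (more general items) are smaller than their descendants. The words *minimal* and *maximal*, applied to items, refer to this order, as do $\min X$ and $\max X$. We number the items $1,\dots,n$ so that ancestors come first. Inequalities between items refer to these numbers.

In [2], an itemset is an antichain of $\Psi$. We represent it by the order ideal that it generates. So, from now on, an *itemset* is a set of items closed under taking ancestors, and itemsets are ordered by inclusion. Unions and intersections of itemsets are itemsets, and so is each $[i]$.

**Solutions.** A *solution* labels each itemset as frequent or infrequent, in such a way that subsets of frequent itemsets are frequent. Every solution is the frequency predicate of some database [2, Section 3.1]. For $1\le k\le m$, let $\mathcal S_{m,k}(\Psi)$ be the set of solutions with at most $m$ MFIs and MIIs in total, of which at most $k$ are MFIs. We put $\lambda=\log(2mn)$.

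Reversing $\Psi$, complementing all itemsets and negating all answers gives the *dual* instance. In it, MFIs and MIIs exchange roles.

**Reducing an itemset.** We fix one way of shrinking an infrequent itemset to an MII.

**Definition 2.1 (Reduction).** Let $X$ be infrequent, and put $X^{(n+1)}=X$. For $i=n,\dots,1$, proceed as follows. If $i\in\max X^{(i+1)}$, call $X^{(i+1)}-i$ the *test* of $X$ at $i$. If this test exists and is infrequent, let $X^{(i)}$ be the test. Otherwise let $X^{(i)}=X^{(i+1)}$.

**Lemma 2.2.** Let $N=X^{(1)}$. Then $X^{(i)}=(X\cap[i-1])\cup N$ for all $i$. Moreover, $i\in\max N$ iff the test at $i$ exists and is frequent, and $N$ is an MII.

*Proof.* Step $i$ can only remove item $i$, which gives the formula. The proper descendants of $i$ have larger numbers, so the same ones belong to $X^{(i+1)}$ and to $N$. Hence $i\in\max N$ iff $i$ is maximal in $X^{(i+1)}$ and is kept. In that case $N-i$ is contained in a frequent test. So the infrequent itemset $N$ is minimal. ∎

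**The sweep.** Let $\delta(X,Y)$ be the lowest-numbered item on which $X$ and $Y$ differ, with $\delta(X,X)=n+1$. For $X\neq Y$, we say that $X$ *precedes* $Y$ if $\delta(X,Y)\in X$. This lexicographic order is total, and every itemset precedes its proper subsets. The itemsets with a given intersection with $[i]$ are consecutive.

**Definition 2.3 (Sweep).** The *stops* $X_1,X_2,\dots$ of a solution and their *outputs* are defined inductively. An itemset is *classified* if it is contained in a frequent output or contains an infrequent output. The stop $X_t$ is the first itemset not classified by the outputs of $X_1,\dots,X_{t-1}$. Its output is $X_t$ if $X_t$ is frequent, and $N_t=X_t^{(1)}$ otherwise. The sweep ends when every itemset is classified.

**Example 2.4.** Let item 1 be *sport*, item 2 its child *tennis*, and item 3 *sunglasses*. Suppose that $\{1,2\}$ is the only MFI. The first stop is $\{1,2,3\}$. Its tests are $\{1,2\}$, $\{1,3\}$ and $\{3\}$, and its output is $\{3\}$. The second and last stop is $\{1,2\}$.

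**Lemma 2.5.**

(a) Each stop precedes the next. The outputs are the MFIs and MIIs, each occurring once.

(b) Every infrequent itemset $W$ contains the output $N_s$ of an infrequent stop $X_s$ that equals or precedes $W$.

(c) If $X_s$ is infrequent and $d\le\delta(X_s,W)$, then $N_s\subseteq W$ iff $X_s^{(d)}\subseteq W$.

*Proof.* (a) An output classifies its own stop, so the stops occur in order and the outputs are distinct. The proper supersets of a frequent stop precede it, so they are already classified. They must be classified as infrequent, since the stop itself is unclassified. So the stop is an MFI. The other outputs are MIIs by Lemma 2.2. Every MFI and MII occurs, because no other output can classify it.

(b) Let $X_t$ be the last stop that equals or precedes $W$. Then the first $t$ outputs classify $W$.

(c) This follows from Lemma 2.2, as $X_s\cap[d-1]\subseteq W$. ∎

**Problem statement.** An algorithm is given $\Psi$. A crowd query returns the label of one itemset under an unknown solution. The *crowd complexity* is the number of queries used to identify that solution.

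## 3 Number of Solutions

We bound $\log|\mathcal S_{m,k}(\Psi)|$ from both sides. For $k=m\le n$, the two bounds match up to logarithmic factors.

### 3.1 Lower Bound

**Proposition 3.1.** For all $n\ge22$ and $11\le m\le2^{n/4}$, there is a taxonomy $\Psi$ with at most $n$ items, and no chain of three items, such that
$$\log|\mathcal S_{m,m}(\Psi)|=\Omega\big(m\sqrt{\min\{m,n\}}\big).$$

*Proof.* Let $q$ be a prime, let $r\ge0$, and put $\beta=\binom{2r}{r}$. The items are the $q^2$ points of $\mathbb F_q^2$, its $q^2$ non-vertical lines, and $2r$ isolated *address* items. A line is a parent of every point that is **not** on it.

An itemset is then a triple $(\alpha,L,P)$, where $\alpha$ is its set of address items, $L$ is the set of lines that it omits, and $P$ is its set of points. The only constraint is that every point of $P$ lies on every line of $L$.

For each $\alpha$ of size $r$, choose any subset $H_\alpha$ of the $q^3$ incident point–line pairs. Declare $(\alpha,L,P)$ infrequent iff one of the following holds:

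- $|\alpha|>r$;
- $|\alpha|=r$ and $L=\emptyset$;
- $|\alpha|=r$ and $\{u\}\times L\subseteq H_\alpha$ for some $u\in P$.

Adding items preserves infrequency, so this is a solution. For an incident pair $(u,\ell)$, the label of $(\alpha,\{\ell\},\{u\})$ tells whether $(u,\ell)\in H_\alpha$. We therefore obtain $2^{q^3\beta}$ distinct solutions.

At most $\beta$ MIIs and at most $\beta$ MFIs have $|\alpha|\ne r$. Now fix $\alpha$ of size $r$. Every infrequent itemset with this address contains one of $q^2+1$ infrequent itemsets, namely $(\alpha,\emptyset,\emptyset)$ or some $(\alpha,\{\ell:(u,\ell)\in H_\alpha\},\{u\})$.

For each line $\ell$, the itemset
$$F_\ell=\big(\alpha,\{\ell\},\{u\in\ell:(u,\ell)\notin H_\alpha\}\big)$$
is frequent. We claim that every frequent $(\alpha,L,P)$ is contained in some $F_\ell$. This is clear if $|L|=1$ or $P=\emptyset$. Otherwise $|L|\ge2$, so $P=\{u\}$, because two lines share at most one point. Some $\ell\in L$ then has $(u,\ell)\notin H_\alpha$, and this $\ell$ works. Hence there are at most $(2q^2+3)\beta$ MFIs and MIIs.

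Take the largest prime $q$ with $2q^2+3\le\min\{m,n/2\}$, and then the largest $r$ with $(2q^2+3)\beta\le m$. Since $2^r\le\beta\le2^{n/4}$, there are at most $n$ items. Bertrand's postulate gives $q=\Omega(\sqrt{\min\{m,n\}})$. Consecutive values of $\beta$ differ by a factor of at most 4, so $q^3\beta=\Omega(qm)$. ∎

### 3.2 Upper Bound

**Theorem 3.2.** For every taxonomy, $\log|\mathcal S_{m,k}(\Psi)|=O(m\sqrt k\,\lambda^4)$.

We prove this by encoding each solution. We need two auxiliary lemmas, whose proofs are in Appendix A.

**Lemma 3.3.** Let $D\ge1$, and let $\mathcal Y$ be a family of itemsets. Suppose that for all $Y,Y'\in\mathcal Y$, one of $Y\setminus Y'$ and $Y'\setminus Y$ has at most $D$ minimal items. Then $\log|\mathcal Y|=O(D\log^2(2n))$.

**Lemma 3.4.** Consider $b$ sets, and a family $\mathcal E$ of at most $m$ further sets. The $b$ sets can be ordered as $Y_1,\dots,Y_b$ so that any $E\in\mathcal E$ first contained in $Y_j$ is contained in at most
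$$\rho_j=b\,(1+\ln 2m)/j$$
of them.

**Nodes.** A *node* is a pair $v=(p,i)$, where $i\in[n]$ and $p\subseteq[i-1]$ is an itemset. Its *upper side* consists of the itemsets $X$ with $X\cap[i]=p+i$. Its *lower side* consists of those with $X\cap[i]=p$. The lower side is nonempty, and it immediately follows the upper side when the latter is nonempty.

The *rows* of $v$ are the indices $s$ of the infrequent stops in its upper side. Let $r_v$ be their number. For a row $s$, let $E_s$ be the test of $X_s$ at $i$, if it exists. This test lies in the lower side. Let $a_v$ and $b_v$ be the numbers of infrequent and frequent stops in the lower side.

A test $E_s$ is *open* if no MFI preceding the lower side contains it. Tests that are not open are frequent. An MFI containing an open test must lie in the lower side, because it equals or precedes that test.

We will use the following observation:

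> (∗) For any stop $X$, there are at most $\log m$ nodes containing $X$ at which the side of $X$ holds at most half of the stops of the node.

Indeed, the side of $X$ at item $i$ is the union of the two sides of its node at item $i+1$.

**The decoder.** The code begins with a header of $O(m\lambda)$ bits. It gives the number of stops, their labels, and all values $\delta(X_t,X_{t+1})$.

The decoder visits all itemsets in order. Whenever it passes from the upper side of a node to the lower side, it obtains from the code the labels of that node's tests. Thus, on reaching an itemset $W$, it knows all earlier stops, and it knows $X_s^{(\delta(X_s,W))}$ for each infrequent one. By Lemma 2.5(c), it can decide whether $W$ is a stop. At the end it knows all MFIs, and hence the solution.

When passing a node $v=(p,i)$, the decoder has already passed all nodes inside the upper side. So it knows $X_s^{(i+1)}$ for each row $s$. It therefore knows the tests $E_s$, and which of them are open.

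If $r_v>0$, it also knows $a_v$ and $b_v$. To see this, let $X_t$ be the last stop of the upper side. The stops of the lower side are $X_{t+1},\dots,X_{t'}$, where $t'$ is largest such that $\delta(X_h,X_{h+1})\ge i$ for all $t\le h<t'$.

**The code at a node.** If $r_v=0$ or $b_v=0$, nothing needs to be written. Otherwise, call $v$ *plain* if $r_v\le a_v+b_v$ or $b_v>\sqrt k$, and *compressed* if not. At a plain node we write one bit per test.

At a compressed node we describe enough MFIs of the lower side to contain all frequent open tests. Order these MFIs as $Y_1,\dots,Y_{b_v}$ by Lemma 3.4, with $\mathcal E$ the family of open tests. An open test is *fresh* for $j$ if $Y_j$ is the first MFI in this order that contains it.

An ordered pair of rows $(s,s')$ is *split* at $v$ if both tests exist, $E_s$ is infrequent and $E_{s'}$ is frequent. Its *distance* at $v$ is $|(\max E_{s'})\setminus E_s|$. Let $\Delta_j$ be the number of split pairs $(s,s')$ of distance at most $\rho_j$ such that $E_{s'}$ is fresh for $j$.

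For each $j$ in turn, we write one bit that says whether some test is fresh for $j$. If so, we write three more fields.

1. **A seed.** We name an open test contained in $Y_j$, and one item of $Y_j\setminus Y_h$ for each $h\ne j$. Let $K$ be the least itemset containing this test and these items. Then $Y_j$ is the only MFI that contains $K$. This field takes $O(b_v\lambda)$ bits.
2. **The number $\Delta_j$.** This takes $O(\lambda)$ bits.
3. **The rank of $Y_j$ in a family $\mathcal Y$.** This family consists of the values of $Y_j$ over all solutions in $\mathcal S_{m,k}(\Psi)$ that have produced the same bits up to this step. The field takes $\lceil\log|\mathcal Y|\rceil$ bits.

All arbitrary choices are fixed in advance for each solution. The codes are defined step by step for all solutions together, so the decoder can compute $\mathcal Y$. Skipped MFIs contain no fresh test. Hence, before step $j$, the decoder knows which open tests are contained in one of $Y_1,\dots,Y_{j-1}$.

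The next lemma shows that the numbers $\Delta_j$ are small on average. The one after it shows that they control $\mathcal Y$.

**Lemma 3.5.** Summing over all compressed nodes and all $j$,
$$\sum\Delta_j/\rho_j\le2m^2(1+\ln n).$$

*Proof.* By Lemma 2.2, the distance of $(s,s')$ at a node $(p,i)$ is the number of items $z>i$ in $(\max N_{s'})\setminus N_s$. If the pair is split there, then $i$ itself belongs to $(\max N_{s'})\setminus N_s$. The nodes having $s$ as a row have distinct items $i$. So the nodes that split a fixed pair give it distinct distances, all in $\{0,\dots,n-1\}$.

At each node, a pair is counted in at most one $\Delta_j$. If it is counted and has distance $d$, then $1/\rho_j\le2/(1+d)$, since $\rho_j\ge\max\{1,d\}$. Each of the at most $m^2$ pairs thus contributes at most $2(1+\ln n)$. ∎

**Lemma 3.6.** The family $\mathcal Y$ satisfies the hypothesis of Lemma 3.3 with $D=a_v+\sqrt{m+\Delta_j}$.

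*Proof.* Let $Y,Y'\in\mathcal Y$ come from solutions $f,f'$. Everything the decoder knows is common to $f$ and $f'$. This includes the tests at $v=(p,i)$, the itemset $K$, and the numbers $a_v$, $\rho_j$ and $\Delta_j$.

Call a test *settled* if it is not open or is contained in one of $Y_1,\dots,Y_{j-1}$. The settled tests are the same for $f$ and $f'$, and they are frequent for both.

Let $W$ be an itemset of the lower side that is infrequent for one of the two solutions. By Lemma 2.5(b), $W$ contains an MII $N=N_s$ of that solution whose stop equals or precedes $W$. We call $N$ a *witness*. It has one of three types.

- **(A)** $X_s$ precedes the upper side. The decoder then knows $X_s^{(\delta(X_s,W))}$, which is infrequent for both solutions. By Lemma 2.5(c), every itemset of the lower side that contains $N$ is infrequent for both.
- **(B)** $s$ is a row of $v$. Since $i\notin N$, the test $E_s$ exists and is infrequent for that solution. Moreover $E_s=N\cup p\subseteq W$.
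- **(C)** $X_s$ lies in the lower side. Each solution has only $a_v$ MIIs of this type.

Put $Z=Y\cap Y'$, which lies in the lower side and contains $K$. Obtain $U$ from $\min(Y\setminus Y')$ by discarding every $u$ such that $N\setminus Y'=\{u\}$ for some MII $N$ of $f'$ of type (C). Obtain $U'$ from $\min(Y'\setminus Y)$ symmetrically. At most $a_v$ items are discarded in each case, so it suffices to prove
$$|U|\,|U'|\le m+\Delta_j .$$

*A row for each $u\in U$.* By the minimality of $u$, the set $Z+u$ is an itemset. It is contained in $Y$, so it is frequent for $f$. It contains $K$ and is not contained in $Y'$, so it is infrequent for $f'$.

Its witness $N$ for $f'$ satisfies $N\setminus Y'=\{u\}$, and so it has neither type (A) nor type (C). We obtain a row $s(u)$ whose test is infrequent for $f'$ and satisfies $E_{s(u)}\setminus Z=\{u\}$. This test is not settled and is contained in $Y$, so it is fresh for $j$ under $f$. Therefore at most $\rho_j$ MFIs of $f$ contain it.

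*A witness for each pair $(u,u')\in U\times U'$.* By symmetry, $Z+u'$ is infrequent for $f$, and hence so is $Z+u+u'$. Let $Q$ be minimal among the itemsets that are infrequent for $f$ and satisfy
$$E_{s(u)}\subseteq Q\subseteq Z+u+u'.$$
Put $G=(\max Q)\setminus E_{s(u)}$. For $z\in G$, the itemset $Q-z$ contains $E_{s(u)}$ and is frequent for $f$. No MFI of $f$ contains two of these itemsets, since their union is $Q$. Hence $|G|\le\rho_j$.

Let $N\subseteq Q$ be a witness for $f$. It contains $G$, since each $Q-z$ with $z\in G$ is frequent. Also $N\setminus Y=\{u'\}$, so $N$ is not of type (C). There are two cases.

*Case 1: $u\in N$.* Then $N\setminus Z=\{u,u'\}$, so $N$ determines the pair. At most $m$ pairs fall in this case.

*Case 2: $u\notin N$.* Then $N\subseteq Y'$, which excludes type (A). So there is a row $s'$ with $E_{s'}=N\cup p\subseteq Q\cap Y'$. This test is infrequent for $f$, so it is not settled. It is therefore fresh for $j$ under $f'$, and $(s(u),s')$ is split under $f'$.

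To bound the distance, take $z\in(\max E_{s'})\setminus E_{s(u)}$. Let $z^*\in\max Q$ be $z$ or a descendant of $z$. Then $z^*\notin E_{s(u)}$, because $E_{s(u)}$ is closed under ancestors. So $z^*\in G\subseteq E_{s'}$, which forces $z=z^*$. The distance is thus at most $|G|\le\rho_j$, and $(s(u),s')$ is counted in $\Delta_j$ under $f'$.

This pair of rows determines $(u,u')$, since $E_{s(u)}\setminus Z=\{u\}$ and $E_{s'}\setminus Z=\{u'\}$. At most $\Delta_j$ pairs fall in this case. ∎

*Proof of Theorem 3.2.* We add up the lengths of the fields.

*Plain nodes.* If $r_v\le a_v+b_v$, then $r_v$ is at most the number of stops in either side. By (∗), these nodes take at most $m\log m$ bits in total. The nodes having a given row have disjoint lower sides, so at most $\sqrt k$ of them have $b_v>\sqrt k$. The remaining plain nodes therefore take at most $m\sqrt k$ bits.

*Compressed nodes.* Here the lower side holds fewer than half of the stops of the node. So (∗) gives
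$$\sum_v(a_v+b_v)\le m\log m,\qquad \sum_vb_v\le k\log m.$$
By Lemmas 3.3 and 3.6, the fields for one index $j$ take $O\big(\lambda^2(a_v+b_v+\sqrt m+\sqrt{\Delta_j})\big)$ bits. Since $b_v\le\sqrt k$ and $k\le m$,
$$\sum_vb_v\,(a_v+b_v+\sqrt m)\le2m\sqrt k\log m .$$
Also, $\sum_v\sum_j\rho_j=O(\lambda^2\sum_vb_v)=O(k\lambda^3)$. The Cauchy–Schwarz inequality and Lemma 3.5 give
$$\sum\sqrt{\Delta_j}\le\Big(\sum\rho_j\Big)^{1/2}\Big(\sum\Delta_j/\rho_j\Big)^{1/2}=O(m\sqrt k\,\lambda^2).$$
Every solution is thus determined by a code of $O(m\sqrt k\,\lambda^4)$ bits. ∎

## 4 Crowd Complexity

### 4.1 Lower Bound

**Corollary 4.1.** On the taxonomy of Proposition 3.1, identifying a solution with at most $m$ MFIs and MIIs takes $\Omega(m\sqrt{\min\{m,n\}})$ queries in the worst case. This holds even for randomized algorithms that succeed with probability $1/2$.

*Proof.* Once its random choices are fixed, an algorithm with at most $T$ queries has at most $2^T$ possible outputs. So it identifies a uniformly random member of $\mathcal S_{m,m}(\Psi)$ with probability at most $2^T/|\mathcal S_{m,m}(\Psi)|$. ∎

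### 4.2 Upper Bound

**Theorem 4.2.** There is a deterministic algorithm that, given any taxonomy on $n$ items, identifies the frequent itemsets with
$$O\big(m\,k^{3/4}\log^6(2mn)\big)$$
crowd queries. Here $m=|\mathit{mfi}|+|\mathit{mii}|$ and $k=\max\{1,\min\{|\mathit{mfi}|,|\mathit{mii}|\}\}$, where $\mathit{mfi}$ and $\mathit{mii}$ are the sets of MFIs and MIIs. The algorithm is not given $m$ or $k$.

Running it in parallel with the algorithm of [2] achieves the smaller of this bound and $O(m+nk)$.

We first assume that the solution belongs to a known class $\mathcal S=\mathcal S_{m,k}(\Psi)$, and we fix an integer $J$ with $1\le J\le k$. Algorithm 1 follows the sweep, but carries out each reduction only as far as is needed to find the next $J$ MFIs. For each infrequent stop $X_s$ found so far, it keeps a *depth* $d_s$ and the itemset $R_s=X_s^{(d_s)}$. Depths never increase. An MFI is *pending* if it has not yet been found.

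> **Algorithm 1.** Start with $M=\emptyset$. While some itemset is contained in no member of $M$ and contains no $R_s$:
>
> 1. Let $X_t$ be the first such itemset, and query it.
> 2. If it is infrequent, set $R_t=X_t$ and $d_t=n+1$, and call $\mathsf{Extend}(\{t\})$.
> 3. If it is frequent, add it to $M$. If $|M|$ is now a multiple of $J$, call $\mathsf{Extend}$ on the indices of all infrequent stops found so far.
>
> Return $M$.

We will show that, when $X_t$ is the latest stop,
$$d_s\le\delta(X_s,X_t)\quad\text{for every infrequent stop }X_s\text{ with }s\le t.\tag{I}$$

**The subroutine $\mathsf{Lower}$.** The procedure $\mathsf{Extend}$ relies on $\mathsf{Lower}(\mathcal R,d)$, which tries to bring every index in $\mathcal R$ to depth at most $d$. It keeps a list $A_1,\dots,A_r$ of *anchors*, which is empty at the start of each call. Anchors are itemsets that the answers show to be frequent, and whose pairwise unions are infrequent.

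A *hypothesis* is a tuple $(g,Y_1,\dots,Y_r)$. Here $g\in\mathcal S$ agrees with all answers received since the start of Algorithm 1, and $Y_j$ is an MFI of $g$ containing $A_j$. The subroutine repeats the following *round*.

> 1. For each $j$, let $\hat A_j$ be the set of items that belong to $Y_j$ in more than half of the hypotheses. This is an itemset containing $A_j$.
> 2. For each $j$, query $\hat A_j$. If it is frequent, set $A_j=\hat A_j$. Otherwise, use binary search on the chain $A_j\cup(\hat A_j\cap[i])$, $0\le i\le n$, to find consecutive members $A$ and $A+z$ with $A$ frequent and $A+z$ infrequent. Then set $A_j=A$ and end the round.
> 3. For each $s\in\mathcal R$ with $d_s>d$, simulate steps $d_s-1,\dots,d$ of the reduction, starting from $R_s$. Guess that a test is frequent iff it is contained in an anchor or in a member of $M$. Query the result.
>    - If it is infrequent, store it in $R_s$ and set $d_s=d$.
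>    - Otherwise, find by binary search the first frequent itemset $E$ of the simulated sequence, and go to step 4.
>
>    If all indices in $\mathcal R$ reach depth at most $d$, return *success*.
> 4. Query $E\cup A_j$ for all $j$. If one of these unions is frequent, replace one such $A_j$ by $E\cup A_j$. Otherwise append $E$ as a new anchor, and return *failure* if there are now $J+1$ anchors.

**Lemma 4.3.** Assume (I). Then $\mathsf{Lower}(\mathcal R,d)$ preserves the equalities $R_s=X_s^{(d_s)}$. If it fails, more than $J$ pending MFIs agree with $X_t$ on $[d-1]$.

*Proof.* A guess that a test is frequent is always right. So the simulation agrees with the true reduction as long as its current itemset is infrequent. The simulated sequence is decreasing. Hence, if its last member is infrequent, the whole simulation is right.

Otherwise, $E$ is a frequent test of $X_s$ at some item $i$ with $d\le i<d_s$, and $E$ is contained in no anchor and no member of $M$. By (I), $E$ agrees with $X_t$ on $[d-1]$. Any MFI containing $E$ is pending, so it comes after $X_t$. It also equals or precedes $E$. It therefore agrees with $X_t$ on $[d-1]$ as well.

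Each anchor is frequent and contains such an $E$. No MFI contains two anchors. So $J+1$ anchors give $J+1$ distinct MFIs as claimed. ∎

**The procedure $\mathsf{Extend}$.** On input $\mathcal R$, first call $\mathsf{Lower}(\mathcal R,1)$, and return if it succeeds. Otherwise use binary search to find $d$ such that $\mathsf{Lower}(\mathcal R,d)$ has failed and $\mathsf{Lower}(\mathcal R,d+1)$ has succeeded, counting depth $n+1$ as a success. Then bring each index in $\mathcal R$ of depth $d+1$ to depth $d$, by querying its test at $d$ if there is one.

This makes $O(\lambda)$ calls to $\mathsf{Lower}$. By Lemma 4.3, it ends with a value $d$ such that:

> (II) Every $s\in\mathcal R$ has $d_s\le d$. If $d>1$, more than $J$ pending MFIs agree with $X_t$ on $[d-1]$.

**Proposition 4.4.** Algorithm 1 identifies every solution in $\mathcal S$ with
$$O\Big(\big(\log|\mathcal S|+mJ\lambda^2\big)(J+\lambda)+\frac{mk\lambda}{J}\Big)$$
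queries. On a solution outside $\mathcal S$, its output is still correct if it terminates without running out of hypotheses.

*Proof. Correctness.* We show by induction that the itemsets $X_t$ chosen by the algorithm are the stops of the sweep, and that (I) holds. Both statements are clear for $X_1=[n]$.

Suppose that they hold up to $t$. Since $N_s\subseteq R_s$, every itemset excluded by the loop condition is classified by the first $t$ outputs. In particular, if the loop ends, so does the sweep, and $M$ is the set of all MFIs.

Otherwise let $C$ be the next itemset chosen. It comes after $X_t$. We claim that $d_s\le\delta(X_s,C)$ for each infrequent stop $X_s$ with $s\le t$. By Lemma 2.5(c), this implies that $C$ contains no $N_s$. So $C$ is the next stop and (I) continues to hold.

The claim is trivial if $d_s=1$. Otherwise, consider the last call to $\mathsf{Extend}$ that included $s$. Let $X_{t'}$ be the latest stop at that time, and let $d>1$ be the value in (II). Fewer than $J$ MFIs have been found since that call. So some MFI $Y$ that agrees with $X_{t'}$ on $[d-1]$ is still pending.

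The loop condition does not exclude $Y$, so $C$ equals or precedes $Y$. As $C$ comes after $X_{t'}$, it agrees with $X_{t'}$ on $[d-1]$. Finally, $d_s\le d$ by (II) and $d_s\le\delta(X_s,X_{t'})$ by (I). The claim follows.

This argument uses the hypotheses only to define the itemsets $\hat A_j$. So it also proves the last sentence of the proposition.

*Complexity.* Let $V$ be the set of hypotheses, taking $r=0$ between calls to $\mathsf{Lower}$. Initially $|V|=|\mathcal S|$. The set $V$ is never empty, because the true solution has an MFI containing each anchor. It changes as follows.

- New answers and larger anchors only remove hypotheses.
- Discarding the anchors after a call does not increase $|V|$, since every $g\in\mathcal S$ that agrees with the answers occurs in some hypothesis.
- Appending an anchor multiplies $|V|$ by at most $k$.
- A round that ends in step 2 at least halves $|V|$. Indeed, $z\in\hat A_j$, whereas every surviving hypothesis has $A\subseteq Y_j$ and hence $z\notin Y_j$.
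- A round that enlarges $A_j$ in step 4 at least halves $|V|$. Indeed, $E$ was not contained in $A_j=\hat A_j$. Any fixed item of $E\setminus\hat A_j$ now belongs to $Y_j$ in every surviving hypothesis.

There are at most $m$ calls to $\mathsf{Extend}$, and so $O(m\lambda)$ calls to $\mathsf{Lower}$. They create $O(mJ\lambda)$ anchors in total. Every round halves $|V|$, creates an anchor, or returns success. The total number of rounds is therefore $O(\log|\mathcal S|+mJ\lambda^2)$.

A round uses $O(J+\lambda)$ queries, not counting those of step 3 that lower a depth. Each index takes part in at most $1+k/J$ calls to $\mathsf{Extend}$, and in each call $O(\lambda)$ queries lower its depth. These queries total $O(mk\lambda/J)$. The main loop adds at most $m$ more. ∎

*Proof of Theorem 4.2.* Suppose first that $m$ and $k$ are known and that there are at most $k$ MFIs. Take $J=\lceil k^{1/4}\rceil$. By Theorem 3.2 and Proposition 4.4, the number of queries is
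$$O\big(m\sqrt k\,\lambda^4\,(k^{1/4}+\lambda)+mk^{3/4}\lambda\big)=O(mk^{3/4}\lambda^5).$$
If the MIIs are the smaller family, the same bound holds on the dual instance. Guessing the parameters by doubling costs one more factor $O(\lambda)$, as shown in Appendix A. ∎

## 5 Related Work

The model and the bound that we improve are due to Amarilli, Amsterdamer and Milo [2]. Their algorithm extends earlier ones for flat taxonomies, where the task is to learn a monotone Boolean function [4, 9, 10]. The lower bound $\Omega(m)$ for general orders is due to Mannila and Toivonen [15]. For flat taxonomies, Abasi, Bshouty and Mazzawi [1] find an MII of size $r$ inside an infrequent itemset with $O(r\log n)$ queries. Their overall bounds depend on the number and size of the MIIs rather than on $m$.

A separate line of work studies the time needed to find an unclassified itemset. Fredman and Khachiyan [8] gave a quasi-polynomial algorithm in the flat case, and Elbassioni [6] gave one for all taxonomies. Kobayashi, Kurita and Wasa [12] give a quasi-polynomial lower bound under the Exponential Time Hypothesis. These results concern running time and do not reduce the number of queries. Splitting on one item, as our nodes do, is standard in this literature, and so is lexicographic generation [5].

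Several of our tools are borrowed. Prediction by majority is the halving algorithm [14]. Hegedüs [11] implements halving with membership queries through teaching sets, but here a teaching set can have size $m$. Proposition 4.4 pays only $O(J+\lambda)$ queries per halving, in exchange for an additive overhead. The rule that merges a new itemset into an anchor, or else appends it, follows the Horn learner of Angluin, Frazier and Pitt [3].

The square root in Lemma 3.6 is analogous to the one in the count of small cuts of semi-complete digraphs by Fomin and Pilipczuk [7]. Proposition 3.1 combines the classical incidence graph without 4-cycles [13] with the monotone addressing construction of Wegener [18].

## 6 Conclusion

Over any taxonomy, the frequent itemsets can be identified with a number of crowd queries that is subquadratic in $m$ and polylogarithmic in $n$. Up to logarithmic factors, the worst-case description length of a solution is $m^{3/2}$, and the worst-case crowd complexity lies between $m^{3/2}$ and $m^{7/4}$.

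Closing this gap is the main open problem. By Theorem 3.2, counting solutions cannot give a larger exponent in the lower bound. It also remains open whether the factor $n$ of [2] can be reduced polynomially when $m$ is much larger than $n$, and whether our bound can be achieved in quasi-polynomial time.

## Appendix A: Supplementary Proofs

### A.1 Number of Solutions

*Proof of Lemma 3.3.* A family *shatters* a set $T$ if every subset of $T$ is the intersection of $T$ with a member of the family. By the Sauer–Shelah lemma [16, 17], a family of subsets of $[n]$ that shatters no set of size greater than $h$ has at most $(n+1)^h$ members. So it suffices to show that a set $T$ shattered by $\mathcal Y$, with $|T|\ge8$, has $|T|\le4D(\log n+3)$.

For each item $z$, let $T_z$ be the set of members of $T$ that equal $z$ or are descendants of $z$. Color $T$ red and blue uniformly at random. The probability that some $T_z$ of size at least $\log n+3$ is monochromatic is at most $n\cdot2^{-\log n-2}=1/4$. By Chebyshev's inequality, the probability that some color occurs fewer than $|T|/4$ times is at most $4/|T|\le1/2$. Fix a coloring for which neither event occurs.

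Choose $Y,Y'\in\mathcal Y$ that meet $T$ exactly in the red items and the blue items, respectively. By symmetry, assume that $Y\setminus Y'$ has at most $D$ minimal items $z$. The corresponding sets $T_z$ cover the red items. None of them contains a blue item, because $z\notin Y'$ and $Y'$ is closed under ancestors. So each has size less than $\log n+3$, and $|T|/4\le D(\log n+3)$. ∎

*Proof of Lemma 3.4.* Order the $b$ sets uniformly at random. Suppose that $E\in\mathcal E$ is contained in $\mu\ge1$ of them, and put $h=\lceil(b/\mu)\ln2m\rceil$. The probability that the first set containing $E$ has index greater than $h$ is at most $(1-\mu/b)^h\le1/(2m)$.

By a union bound, some order avoids this event for every $E$. In that order, the first index $j$ for $E$ satisfies $j\le h\le(b/\mu)(1+\ln2m)$. Hence $\mu\le\rho_j$. ∎

### A.2 Crowd Complexity

*Unknown parameters in Theorem 4.2.* For $h=0,1,2,\dots$, consider all pairs of powers of two $k'\le m'$ with
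$$2^h\le m'(k')^{3/4}<2^{h+1}.$$
There are $O(h+1)$ such pairs. For each pair, run Algorithm 1 with the class $\mathcal S_{m',k'}$ and $J=\lceil(k')^{1/4}\rceil$, once on the given instance and once on its dual. Abandon a run if it has no hypotheses left, or if it exceeds the query bound proved for these parameters. Stop at the first run that terminates. Its output is correct by Proposition 4.4.

Rounding the true $m$ and $k$ up to powers of two gives a pair for which one of the two runs terminates. This pair occurs at a stage $h^*$ with $2^{h^*}=O(mk^{3/4})$, so $h^*=O(\lambda)$. Every pair tried up to that stage has $\log(2m'n)=O(\lambda)$. The total number of queries is therefore
$$O\Big(\sum_{h\le h^*}(h+1)\,2^h\lambda^5\Big)=O(mk^{3/4}\lambda^6).\qquad∎$$
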